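\documentclass{article}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\myproof}{\noindent {\bf Proof.\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}

\begin{document}

\title{One Swap Separates Envy-Freeness from Minimum Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A division of indivisible goods can be free of envy without being as equal as possible. Aleksandrov, Ge and Walsh proved this for the Gini index and for the subjective Gini index, using a different example for each. We give one short argument for both. Three agents share three items, every utility is 1 except for a single 2, and one swap lowers both indices of any envy-free allocation. Variants of this example show that minimizing either index also conflicts with Pareto efficiency and with strategy-proofness.
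\end{abstract}

\section{Introduction}\label{sec:intro}

There are two natural tests of whether a division is fair. One asks whether anybody would rather have somebody else's share. The other asks how far apart the shares are. Aleksandrov, Ge and Walsh \cite{agw} compare these tests for indivisible items and additive utilities. They measure inequality by the Gini index, and by a subjective variant in which each agent judges all bundles by their own utilities. Their Theorem~1, which their introduction singles out and which we take as their main theorem, says that a problem may have envy-free allocations and yet none that minimizes the Gini or subjective Gini index. Their proof is already short. However, it needs two unrelated problems, and each works for only one of the indices.

\emph{Our results:} We prove the theorem with one problem and one swap (Theorem~\ref{thm:main}). The proof uses only the definitions. It does not solve any minimization problem, and its only calculation is that one agent's contribution to an index falls from 2 to 1. The conclusion is slightly stronger than before, as the same problem serves for both indices. Among problems with positive utilities, ours has the fewest items possible.

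The remaining results are not needed for this proof. We extend the swap to small perturbations of any problem with at least three agents, common positive utilities and an envy-free allocation. We then use variants of our example to recover the conflicts with Pareto efficiency and strategy-proofness from \cite{agw}. Lastly, we note that the optimality claim for greedy online mechanisms in \cite{agw} does not hold as stated.

\section{Formal background}\label{sec:form}

We use the model of \cite{agw}. A \emph{problem} has agents $a_1,\ldots,a_n$ and a non-empty set $O=\{o_1,\ldots,o_m\}$ of items. Agent $a_i$ has a rational utility $u_i(o)\geq 0$ for item $o$, and values a bundle $B$ at $u_i(B)=\sum_{o\in B}u_i(o)$. Utilities are \emph{common} if $u_1=\cdots=u_n$. An \emph{allocation} $A$ splits $O$ into possibly empty bundles $A_1,\ldots,A_n$, with $A_i$ going to $a_i$. It is \emph{envy-free} if $u_i(A_i)\geq u_i(A_j)$ for all $i,j$.

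The \emph{Gini index} of $A$ is
\[
\frac{\sum_{i}\sum_{j}|u_i(A_i)-u_j(A_j)|}{2n\sum_i u_i(A_i)}.
\]
It is zero if all agents receive the same utility, and positive otherwise. The \emph{subjective Gini index} of $A$ is
\[
\frac{d_1+\cdots+d_n}{2T},\qquad\mbox{where}\quad d_i=\sum_j|u_i(A_i)-u_i(A_j)|
\]
and $T=\sum_i\sum_j u_i(A_j)=\sum_i u_i(O)$. Note that $T$ is the same for all allocations.

All utilities and bids in our examples are positive. Hence no denominator vanishes, and no item goes to an agent who has no value for it.

\section{A motivating example}\label{sec:mot}

Ann, Ben and Cleo share an apple, a pear and a plum. Ben and Cleo do not mind which fruit they get, but Ann is fond of apples.

\begin{center}
\begin{tabular}{|c|c|c|c|} \hline
 & apple & pear & plum \\ \hline
Ann & 2 & 1 & 1 \\
Ben & 1 & 1 & 1 \\
Cleo & 1 & 1 & 1 \\ \hline
\end{tabular}
\end{center}

If each takes one fruit, only Ann sees any difference between the shares. She is envious unless she has the apple. Yet with the apple she is better off than the others, and she sees two shares unlike her own. With the pear she is exactly as well off as the others, and she sees only one share unlike her own. This is the whole argument.

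\section{Relationship to envy-freeness}\label{sec:ef}

The following statement implies Theorem~1 of \cite{agw}.

\begin{theorem}\label{thm:main}
There is a problem that has envy-free allocations, and in which every envy-free allocation minimizes neither the Gini index nor the subjective Gini index.
\end{theorem}

\myproof
Take 3 agents and 3 items, with all utilities equal to 1 except $u_1(o_1)=2$. An agent with no item is envious, so an allocation is envy-free iff everyone gets one item and $a_1$ gets $o_1$. In any such allocation, let $a_1$ and $a_2$ swap items. The agents' utilities change from $(2,1,1)$ to $(1,1,1)$, so the Gini index falls. Also, $d_1$ changes from 2 to 1 while $d_2$ and $d_3$ stay 0, so the subjective Gini index falls.
\myqed

With positive utilities, we cannot manage with fewer items.

\begin{observation}\label{obs:small}
With positive utilities and at most two items, every envy-free allocation minimizes the subjective Gini index.
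\end{observation}

\myproof
An envy-free allocation leaves nobody empty-handed. So either $n=1$ and there is only one allocation, or $n=m=2$ and the items go to different agents. In the latter case, $d_i=|u_i(o_1)-u_i(o_2)|$ in both allocations that separate the items, and $d_i=u_i(o_1)+u_i(o_2)$ in the other two.
\myqed

With common utilities, an envy-free allocation has bundles of equal value, so both indices vanish \cite[Observation~1]{agw}. Our example departs from common utilities in just one entry. The same swap shows that this departure can be arbitrarily small, and that there is nothing special about starting from a table of ones.

\begin{theorem}\label{thm:perturb}
Suppose $n\geq 3$ agents have common positive integer utilities $u$ and an envy-free allocation exists. Increase $u_1(o_1)$ by any rational $\epsilon\in(0,1)$. Then the new problem has envy-free allocations, and none of them minimizes either the Gini or the subjective Gini index.
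\end{theorem}

\myproof
By assumption, $O$ splits into $n$ bundles of equal value under $u$. Handing these out so that $a_1$ gets $o_1$ is envy-free in the new problem.

Now let $A$ be any envy-free allocation of the new problem, and put $c=\max_j u(A_j)$. Envy-freeness gives $u(A_i)=c$ for $i>1$. It also gives $u(A_1)+\epsilon\geq c$, so $u(A_1)=c$ by integrality. Thus $o_1\in A_1$, since otherwise $a_1$ would envy its owner. Let $a_1$ and $a_2$ swap bundles. The agents' utilities change from $(c+\epsilon,c,\ldots,c)$ to $(c,\ldots,c)$. Also, $d_1$ changes from $(n-1)\epsilon$ to $\epsilon$ while every other $d_i$ stays 0. As $n\geq3$, both indices fall.
\myqed

Multiplying all utilities by one positive constant affects neither envy-freeness nor the indices. The theorem therefore extends to common positive rational utilities, for all small enough rational $\epsilon>0$.

\section{Relationship to Pareto efficiency}\label{sec:pe}

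So far we have not had to find the allocations of minimum inequality. In our example they are easy to describe, even if we vary the first agent's utilities.

\begin{lemma}\label{lem:median}
Take 3 agents and 3 items. Suppose $a_2$ and $a_3$ value every item at 1, and $a_1$ values the items at $x,1,z$ in some order, where $0<x\leq 1\leq z$. For both the Gini and the subjective Gini index, the minimizing allocations are exactly those that give each agent a single item which that agent values at 1.
\end{lemma}

\myproof
These allocations have Gini index zero. Conversely, if all agents receive the same utility, then nobody is empty-handed. So everyone has one item, and the common utility is that of $a_2$, namely 1.

For the subjective Gini index, suppose $a_1$ values the three bundles at $p\leq q\leq r$ and their own bundle at $s$. As $p\leq s\leq r$, we have $d_1=(r-p)+|s-q|$. If some bundle is empty, then $d_1\geq r\geq z>z-x$. Otherwise $d_2=d_3=0$ and $d_1=(z-x)+|s-1|$. Hence $d_1+d_2+d_3\geq z-x$, with equality iff everyone has one item and $s=1$.
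\myqed

An allocation is \emph{Pareto efficient} if no other allocation is better for some agent and at least as good for all. Its \emph{utilitarian welfare} is $\sum_i u_i(A_i)$. The \emph{utilitarian price} of an index divides the largest such welfare of a Pareto efficient allocation by the smallest such welfare of an allocation minimizing the index. We now recover Theorem~2 of \cite{agw} and the utilitarian part of their Theorem~3.

\begin{theorem}\label{thm:pareto}
There are problems with 3 agents and 3 items in which no Pareto efficient allocation minimizes either the Gini or the subjective Gini index. Over these problems, the utilitarian price of each index is unbounded.
\end{theorem}

\myproof
Let all utilities be 1 except $u_1(o_1)=z>1$. By Lemma~\ref{lem:median}, every allocation minimizing either index gives utilities $(1,1,1)$. It is not Pareto efficient, because a swap gives $(z,1,1)$. After this swap, every item is with an agent who values it most, so the allocation maximizes utilitarian welfare and is Pareto efficient. The price is thus $(z+2)/3$, which grows without bound with $z$.
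\myqed

\section{Relationship to strategy-proofness}\label{sec:sp}

A \emph{mechanism} chooses an allocation from the utilities that agents report, called their \emph{bids}. It is \emph{strategy-proof} if no agent can ever gain by bidding falsely. Besides the two Gini indices, \cite{agw} considers the \emph{envy index}. This is $E/T$, where the total envy is
\[
E=\sum_i\sum_j\max\{0,u_i(A_j)-u_i(A_i)\}.
\]
Variants of our example give Theorem~5 of \cite{agw} for all three indices.

\begin{theorem}\label{thm:sp}
Fix the Gini, subjective Gini or envy index. A mechanism that always returns an allocation minimizing this index for the bids is not strategy-proof, however it breaks ties. This holds already with 3 agents and 3 items.
\end{theorem}

\myproof
For the first two indices, use the problem in the proof of Theorem~\ref{thm:main}. By Lemma~\ref{lem:median}, $a_1$ receives utility 1 by bidding sincerely. By the same lemma, the bids $(1,\frac12,2)$ secure $o_1$ for $a_1$, whose true utility is then 2.

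For the envy index, modify this problem by setting $u_2(o_1)=\frac52$. Let $a_1$ bid $(b,1,1)$ with $b\in\{2,3\}$, and compute $E$ from the bids. If some agent is empty-handed, then $E\geq3$. Otherwise $E$ equals $\frac32$, $b-1$ or $b+\frac12$, according as $o_1$ goes to $a_1$, $a_2$ or $a_3$. So the mechanism gives everyone one item. With the sincere bid $b=2$, item $o_1$ goes to $a_2$. With $b=3$, it goes to $a_1$, whose true utility rises from 1 to 2.
\myqed

\section{Online mechanisms}\label{sec:on}

Aleksandrov, Ge and Walsh also study items that arrive one at a time. For each index, their greedy mechanism gives the arriving item to a positive bidder so as to minimize the index of the allocation so far, breaking ties at random. They call an online mechanism \emph{ex post optimal} if, on every problem, its best outcome has an index no larger than that of any outcome of any other online mechanism. Their Theorem~9 asserts this of the greedy Gini mechanism, and they indicate the same for the other two. We cannot offer a simpler proof here, because the familiar bad case for list scheduling \cite{graham} is a counterexample.

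\begin{observation}\label{obs:online}
None of the three greedy mechanisms is ex post optimal for its index.
\end{observation}

\myproof
Let two agents have common utilities $1,1,2$ for three items, in order of arrival. Each index is zero when the two bundles have equal value, and positive otherwise. Each greedy mechanism therefore separates the first two items, and ends with bundles worth 3 and 1. Now consider the online mechanism that gives each of the first two items to its lowest-numbered positive bidder, and each later item to its highest-numbered positive bidder. It ends with bundles worth 2 and 2.
\myqed

\section{Related work}\label{sec:rel}

The closest work is \cite{agw}, which contains the only earlier proof of the main theorem that we know. It uses the utility matrices
\[
\begin{pmatrix}1&2\\3&1\end{pmatrix}
\qquad\mbox{and}\qquad
\begin{pmatrix}9&1&5\\5&9&1\\1&5&9\end{pmatrix}
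\]
for the Gini and the subjective Gini index respectively. In each case, it names the envy-free allocation and the unique minimizer of the index, and leaves the check to the reader. Neither matrix can replace the other. In the first, the envy-free allocation minimizes the subjective Gini index by Observation~\ref{obs:small}. In the second, it gives everyone utility 9 and so has Gini index zero. The idea that the subjective Gini index favours an agent's middle item is already visible in the second matrix. What we add is that one agent with one favourite item is enough, and that the Gini index then falls under the same swap. For the Gini index alone, their first example is smaller than ours.

Similar utilities appear in work on equitability, which asks that all agents receive the same utility. Freeman, Sikdar, Vaish and Xia \cite[Proposition~4]{freeman} use an agent who values all items alike to show that envy-freeness up to one item, equitability up to one item and Pareto efficiency can be incompatible. Hosseini, Pathak, Xia and Zhang \cite[Proposition~1]{hosseini} set one such agent against others who share a single favourite item. They point out that one agent departing from common utilities can make these two relaxed fairness notions incompatible. Both constructions use more items than ours, and neither proposition concerns the subjective Gini index. Finally, a conflict between minimizing envy and strategy-proofness was shown earlier by Lipton, Markakis, Mossel and Saberi \cite{lipton}.

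\section{Conclusions}\label{sec:con}

We proved that envy-freeness can be incompatible with minimizing the Gini and subjective Gini indices by changing one entry in a table of ones and making one swap. The example also explains the conflict. Envy-freeness gives the one agent who tells the items apart their best item, whereas both indices give that agent a median item. Moving this agent off the best item is also what loses Pareto efficiency, and what rewards them for declaring their favourite to be the median.

\end{document}
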